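# Adaptive Bayesian estimation of a multivariate density and all of its projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior distribution on multivariate densities is usually examined through low-dimensional marginals. We show that standard Dirichlet location mixtures of normals, although nearly minimax for the joint density, can be polynomially suboptimal for every univariate marginal. We then construct one prior on densities on $\mathbb R^d$, depending only on $d$, whose ordinary posterior avoids this loss for all linear projections at once. Suppose that the true density has exponential-type tails and a locally Hölder logarithm with a polynomial envelope. Uniformly over the $k$-dimensional subspaces along which the log density has smoothness $s$, the projected posterior contracts in $L_1$ at the minimax rate $n^{-s/(2s+k)}$, with no logarithmic factor. If the joint smoothness is at least $d/2$, then $s$ may instead be the weighted Hölder smoothness of the projected density itself. Both statements follow from a general theorem on posteriors that inherit the regularity of the truth and adapt in countably many losses. The prior is discrete and is obtained by the probabilistic method.

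## 1 Introduction

Posterior convergence rates in density estimation are usually derived from bounds on prior mass and entropy ([7]). This method gave nearly optimal rates for univariate Dirichlet mixtures of normals at twice differentiable densities in [8], and adaptation of finite mixtures to every Hölder level in [12]. Shen and Ghosal [19], followed by Shen, Tokdar and Ghosal [20], treated the multivariate case. One Dirichlet mixture prior attains $n^{-\beta/(2\beta+d)}$, up to a logarithm, at locally $\beta$-Hölder densities with light tails. Adaptive rates without a logarithm are known for other priors ([6]).

A density on $\mathbb R^d$ is seldom inspected as a whole. One looks at marginals and projections, whose minimax rate in dimension $k$ is the much faster $n^{-\beta/(2\beta+k)}$. A frequentist may choose a new bandwidth for each projection, whereas a Bayesian reads all of them off one posterior. Practical difficulties with marginals and conditionals have motivated several modified mixture models ([9], [11], [23]). The underlying issue is the plug-in property of [3]. Ritov, Bickel, Gamst and Kleijn [16] showed that natural priors lack it, although a prior tailored to a composite loss can in principle serve a small set of parameters. See [17] for bias in linear functionals and [27] for corrections applied after the posterior is computed.

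The usual method does not reach this question. In the worst case, the prior mass near the joint density is at most $\exp(-cn^{d/(2\beta+d)})$, while a test of a marginal at its own rate has the much larger error $\exp(-cn^{k/(2\beta+k)})$. Other techniques exist for particular losses, such as the supremum norm ([4]). The closest general result is due to Hoffmann, Rousseau and Schmidt-Hieber [10], whose sieve priors are designed for one loss and one sample size.

In this paper we first show that the difficulty is real. Under the priors of [19] and [20], univariate marginals can converge at the $d$-dimensional rate even when the coordinates are independent (Theorem 1). We then show that it is avoidable. Under smoothness and tail conditions weaker than those of [19], a single prior attains the minimax $L_1$-rate for every projection, according to the dimension of the subspace and the smoothness along it (Theorem 2). These rates may vary from one subspace to another. To our knowledge no earlier prior has been shown to do this.

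The proof replaces prior mass by a closure property: whenever the prior charges a density, it also charges various corrected versions of it. A related device in [10] maps bad parameters to good ones. Our main tool is an inequality showing that a tempered posterior prefers the corrected versions, without any entropy bound on the densities being corrected (Lemma 2). We then pass to an ordinary posterior (Proposition 1).

Several ingredients come from elsewhere. Tempered posteriors are studied in [24] and [2], their resistance to overfitting in [14], and powers of discrete priors in [1]. We use Hellinger projections onto convex sets as in [13], and the test functions of [26]. The sampling step in Proposition 1 adapts the principle that data with many descriptions have a short one ([22]), and is related to [15] and [18]. The aim of being as smooth as the truth comes from wavelet shrinkage ([5]).

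Section 2 contains notations and assumptions, and Section 3 the main results. Section 4 states two approximation results. The theorems are proved in Section 5 and the auxiliary results in the Appendix.

## 2 Notations and assumptions

### 2.1 Notations

A *density* is a strictly positive Borel function on $\mathbb R^d$ with integral one. We observe i.i.d. $X_1,\dots,X_n$ with density $f_0$, and write $P_0\psi=\int\psi f_0$. A statement about $f$ *fails with probability at most $p$* if the set where it fails has expected posterior mass at most $p$.

Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $h^2(f,g)\le\|f-g\|_1\le2h(f,g)$. Covering numbers, with centres in the set, are denoted by $N(\delta,\cdot,\cdot)$. For a positive function $v$, put $\operatorname{osc}v=\sup v/\inf v$. The standard normal density on $\mathbb R^k$ is $\phi_k$. We fix the reference density
$$t(x)\propto\exp\{-\log^2(2+|x|^2)\}.$$
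It decays faster than every power, and every derivative of $\log t$ is bounded.

Let $\mathbb U_k$ be the set of $k\times d$ matrices with orthonormal rows. For $U\in\mathbb U_k$, let $U_\perp$ complete $U$ to an orthogonal matrix. For integrable $v$, define
$$v_U(z)=\int_{\ker U}v(U^Tz+y)\,dy,\qquad \|v\|_U=\|v_U\|_1=\sup_{|\varphi|\le1}\Big|\int\varphi(Ux)v(x)\,dx\Big|.$$
Thus $f_U$ is the density of $UX$ when $X\sim f$.

For $s>0$, let $r_s=\lceil s\rceil-1$. The norm of $C^s(D)$ is the largest supremum norm of the derivatives of order at most $r_s$, plus the largest $(s-r_s)$-Hölder constant of those of order $r_s$. Let $\mathbb B_k$ be the closed unit ball of $\mathbb R^k$, and
$$\mathcal H_k^s(R)=\big\{p:\ \|p\|_{C^s(z+[0,1]^k)}\le R(1+|z|)^{-(s+k+2)}\text{ for all }z\in\mathbb Z^k\big\}.$$

A *list* is a countable indexed family whose items have *lengths* $\ell\ge0$ with $\sum e^{-\ell}\le1$. When building lists, we charge $2\log(j+2)$ for an integer parameter $j\ge0$, $\log N$ for a choice among $N$ possibilities, and its own length for a previously listed item. A *dyadic* number is one of the form $2^{-j}$, $j\ge0$.

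### 2.2 Assumptions on the true density

We call $f_0$ *$(s,R)$-smooth along* $U\in\mathbb U_k$ if, for every $x\in\mathbb R^d$,
$$\big\|y\mapsto\log f_0(x+U^Ty)-\log f_0(x)\big\|_{C^s(\mathbb B_k)}\le R(1+|x|)^R.\tag{2.1}$$
For some $\beta>0$ and $R\ge1$ we assume:

- **(A1) Smoothness:** $f_0$ is $(\beta,R)$-smooth along $I_d$.
- **(A2) Tail decay:** $f_0(x)\le R\exp(-|x|^{1/R})$ for all $x$.

**Remark 1** Conditions (C1) and (C4) of [19] imply (A1) and (A2) for large $R$. Indeed, a polynomial Hölder envelope for the top derivatives of $\log f_0$ gives polynomial bounds on all its derivatives up to that order. We do not need the marginal-joint condition (C2) or the monotonicity condition (C3) of [19].

**Remark 2** For $s\ge\beta$ and large $R$, the rate $n^{-s/(2s+k)}$ cannot be improved in the classes considered below. They contain $p(Ux)\phi_{d-k}(U_\perp x)$ whenever the density $p$ is a small $C^s$ perturbation of $\phi_k$ on a fixed cube. In this submodel $UX_1,\dots,UX_n$ are sufficient, and the classical $k$-dimensional lower bound applies ([25]).

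## 3 Main results

Consider first the Dirichlet mixture prior $\Pi_{\rm DM}$:

- $f$ is the convolution of $F$ with the $N(0,\Sigma)$ density;
- $F$ is a Dirichlet process with a nondegenerate Gaussian base measure;
- independently, $\Sigma$ is inverse Wishart, or $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with the $\sigma_i$, or the $\sigma_i^2$, i.i.d. inverse gamma.

Write $f_i$ for the $i$th marginal of $f$.

**Theorem 1** Let $d\ge2$ and $\beta>0$. There are a constant $\kappa$ and a density $f_0(x)=\prod_ip(x_i)$, satisfying (A1), (A2) and Conditions (C1)–(C4) of [19], such that
$$E_0\,\Pi_{\rm DM}\Big(\min_{i\le d}\|f_i-p\|_1\le n^{-\beta/(2\beta+d)}(\log n)^{-\kappa}\ \Big|\ X_1,\dots,X_n\Big)\to0.$$

With inverse gamma $\sigma_i$, the same prior applied to one coordinate alone attains $n^{-\beta/(2\beta+1)}$ up to a logarithm ([20]). Observing further independent variables therefore slows the posterior by a power of $n$. The next theorem is our main result.

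**Theorem 2** There is a discrete prior $\Pi$, depending only on $d$, with the following property. For all $\beta,s>0$, $R\ge1$ and $1\le k\le d$ there is $M<\infty$ such that, for every $n\ge M$ and every $f_0$ satisfying (A1) and (A2), each of these statements fails with probability at most $1/n$.

(i) For all $U\in\mathbb U_k$ along which $f_0$ is $(s,R)$-smooth,
$$\|f_U-f_{0,U}\|_1\le Mn^{-s/(2s+k)}.$$

(ii) For all $U\in\mathbb U_k$ such that $f_{0,U}\in\mathcal H_k^s(R)$,
$$\|f_U-f_{0,U}\|_1\le M\big(n^{-s/(2s+k)}+n^{-2\beta/(2\beta+d)}\big).$$

After enlarging $R$, part (i) applies with $s=\beta$ to every $U$. Hence, under the conditions of [19], all projections of all dimensions converge at their minimax rates, including the joint density. By convexity, so do the projections of the posterior mean.

In (i), $s$ may be arbitrarily large while $\beta$ is arbitrarily small. In (ii), the second term is negligible for every $s$ when $\beta\ge d/2$. We do not know whether it can be removed when $\beta<d/2$. The construction of $\Pi$ does not provide a sampling algorithm.

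Theorem 2 follows from a general result, which needs two definitions.

- A *loss* is a seminorm $\|v\|_\Psi=\sup_{\psi\in\Psi}\int\psi v$, where $\Psi=-\Psi$ is a nonempty set of Borel functions bounded by one.
- A *regularity class* is specified by a positive Borel function $b$ and a possibly empty family of pairs $(x,\mathcal A)$. Here $\mathcal A$ is a Banach algebra of real functions on a set containing $x$, with a submultiplicative norm that dominates the supremum norm. For $q>0$, let
$$[q]=\max\Big\{\operatorname{osc}(q/b)-1,\ \sup_{(x,\mathcal A)}\|q/q(x)-1\|_{\mathcal A}\Big\}.$$
The class $\mathcal K$ consists of the densities with $[q]\le1/2$, and is assumed nonempty. Its *core* consists of those with $[q]\le1/4$.

Local Hölder norms in some or all directions are the examples used here. Different classes need not be nested.

**Theorem 3** Given lists of losses, of regularity classes and of integrable functions, there is a discrete prior $\Pi$ with the following property. Let $\Psi,\mathcal K,q$ be listed, and let $f_0\le Rt$ lie in the core of $\mathcal K$. Let $\delta,z>0$ and $n\ge n_0(R)$, and put
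$$\xi^2=\{\ell(\mathcal K)+\ell(\Psi)+\log n+z\}/n.$$
With an absolute constant $C$, each of the following fails with probability at most $e^{-z}$:

(a) $h(f,\mathcal K)\le C\xi$;

(b) $\|f-f_0\|_\Psi\le C\big\{\delta+\sqrt{n^{-1}\log N(\delta,\mathcal K,\|\cdot\|_\Psi)}+\xi\big\}$;

(c) $h(f,f_0)\le C\big\{\delta+\sqrt{n^{-1}\log N(\delta,\mathcal K,h)}+\xi\big\}$;

(d) $\|f-f_0\|_\Psi\le C\big\{\|q-f_0\|_\Psi+\sqrt{\ell(q)/n}+\xi+h^2(f,f_0)\big\}$.

Part (a) says that posterior draws share the regularity of the truth up to a nearly parametric error, however large $\mathcal K$ is. Part (d) is, up to its last term, the oracle inequality of a penalized minimum distance estimator. Such an estimator is built for a particular loss, whereas here one posterior serves all the listed losses.

## 4 Approximation results

From now on $\alpha=1/8$. An *operation* is any map from densities to densities. The first result bounds an ordinary posterior by a tempered posterior whose prior is closed under given operations.

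**Proposition 1** For every list of operations there is a discrete probability $\pi$ on densities with the following properties. Define the prior $\Pi$ and the random probability $\rho_n$ by
$$\Pi(f)\propto\pi(f)^{1/\alpha},\qquad \rho_n(f)\propto\pi(f)\prod_{i=1}^nf(X_i)^\alpha.$$
For every listed $O$ and every function $F\ge0$,
$$\sum_f\pi(f)F(Of)\le4e^{\ell(O)}\sum_f\pi(f)F(f).\tag{4.1}$$
If $f_0\le Rt$ and $n\ge n_0(R)$, then outside an event of probability at most $e^{-2n}$,
$$\Pi(B\mid X_1,\dots,X_n)\le Cn^{10}\rho_n(B)\quad\text{for all }B,\tag{4.2}$$
where $C$ is absolute.

The second result approximates an arbitrary density by a regular one.

**Lemma 1** Let $\mathcal K$ be a regularity class. Both $\mathcal K$ and its core are convex.

(1) For every density $f$ and integer $m\ge1$ there is $f^*\in\mathcal K$ such that
$$\int p\,(f/f^*)^\alpha\le\exp\{-\alpha h^2(f,f^*)+1/m\}\quad\text{for all }p\in\mathcal K.\tag{4.3}$$

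(2) Let $f_0$ be in the core and $q\in\mathcal K$. Then $1/2\le q/f_0\le2$. If $A$ is a finite convex combination of $\alpha$th powers of members of $\mathcal K$, then $f_0q^\alpha/A$ is a constant multiple of a member of $\mathcal K$.

The proof of (2) needs a small exponent $\alpha$. This is the reason for passing through $\rho_n$.

## 5 Proof of Theorems

### 5.1 Some useful results

**Lemma 2** In Proposition 1, let $O$ be listed, $B$ a set of densities and $\gamma\in\mathbb R$. Suppose that
$$\int f_0\,\frac{f^\alpha}{A}\le e^{-\gamma}\int f_0\,\frac{(Of)^\alpha}{A}\tag{5.1}$$
for every $f\in B$ and every finite convex combination $A$ of the functions $(Of')^\alpha$, $f'\in B$. Then $E_0\rho_n(B)\le4e^{\ell(O)-n\gamma}$.

**Proof** By monotone convergence, we may assume that $B$ is a finite nonempty set of atoms of $\pi$. Put
$$S=\sum_{f\in B}\pi(f)\prod_{i}(Of)(X_i)^\alpha,\qquad I_j(f)=E_0\Big[S^{-1}\prod_{i\le j}f(X_i)^\alpha\prod_{i>j}(Of)(X_i)^\alpha\Big].$$
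By (4.1), $E_0\rho_n(B)\le4e^{\ell(O)}\sum_B\pi(f)I_n(f)$. When all observations except $X_j$ are fixed, $S$ is a constant times $A(X_j)$ for some $A$ as in the statement. Integrating over $X_j$ first, (5.1) gives $I_j(f)\le e^{-\gamma}I_{j-1}(f)$. Finally, $\sum_B\pi(f)I_0(f)=1$. □

**Lemma 3** In both $L_1$ and $L_2$, $\log N(\delta,\mathcal H_k^s(R))\le C(CR/\delta)^{k/s}$, where $C$ depends only on $k$ and $r_s$.

### 5.2 Proof of Theorem 1

Let $\chi\ge0$ be smooth, even, compactly supported and not identically zero. Put
$$p(x)=\phi_1(x)+c\,\chi(x)\sum_{j\ge1}j^{-2}2^{-j\beta}\sin(2^jx),$$
with $c>0$ so small that $p\ge\phi_1/2$. The series converges in $C^\beta$ and is odd, so $p$ is a density. The ratio $f_0/\phi_d$ belongs to $C^\beta(\mathbb R^d)$ and is bounded away from zero, and $p=\phi_1$ outside a compact set. This gives (A1), (A2) and (C1)–(C4), with $g_i=p$ in (C2).

We use Theorems 1 and 4 of [20]. They apply to a bounded density with exponential tails if, for some $L$, $\tau_0$ and $\varepsilon>0$,
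$$|D^jf_0(x+y)-D^jf_0(x)|\le L(x)e^{\tau_0|y|^2}|y|^{\beta-r_\beta}\qquad(|j|=r_\beta),$$
and $(L/f_0)^{(2\beta+\varepsilon)/\beta}$ and $(|D^jf_0|/f_0)^{(2\beta+\varepsilon)/|j|}$, $1\le|j|\le r_\beta$, are $P_0$-integrable. Our $f_0$ satisfies this with $L(x)=Ce^{-3|x|^2/8}$ and $\varepsilon=\beta$.

Since $d\ge2$, these theorems provide $\epsilon_n=n^{-\beta/(2\beta+d)}(\log n)^{\kappa_0}$ such that the posterior mass of $\{\|f-f_0\|_1>\epsilon_n\}$ tends to zero and
$$\Pi_{\rm DM}\{P_0\log(f_0/f)\le\epsilon_n^2,\ P_0\log^2(f_0/f)\le\epsilon_n^2\}\ge e^{-n\epsilon_n^2}.$$
By Lemma 8.1 of [7], the integrated likelihood ratio then exceeds $e^{-3n\epsilon_n^2}$ with probability tending to one. It therefore suffices to show that
$$B_n=\big\{\|f-f_0\|_1\le\epsilon_n,\ \min_i\|f_i-p\|_1\le n^{-\beta/(2\beta+d)}(\log n)^{-\kappa}\big\}$$
has prior mass $o(e^{-3n\epsilon_n^2})$.

The Fourier transform of $\chi$ decays faster than every power. Hence $|\hat p(2^j)|\ge c_1j^{-2}2^{-j\beta}$ for large $j$. On the other hand, $|\hat f_i(u)|\le e^{-\sigma_i^2u^2/2}$, where $\sigma_i^2=\Sigma_{ii}$. If $\|f_i-p\|_1\le\delta$ with $\delta$ small, take the largest $j$ with $c_1j^{-2}2^{-j\beta}\ge2\delta$. Then $e^{-\sigma_i^24^j/2}\ge\delta$, so
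$$\sigma_i\le C\delta^{1/\beta}\{\log(1/\delta)\}^{2/\beta+1/2}.$$
On $B_n$ every marginal is within $\epsilon_n$ of $p$, and one is closer. Consequently
$$\prod_i\sigma_i\le v_n:=n^{-d/(2\beta+d)}(\log n)^{\kappa_1-\kappa/\beta},$$
where $\kappa_1$ does not depend on $\kappa$.

Write $F=\sum_lV_l\delta_{\theta_l}$ in stick-breaking form, and let $H=\lfloor c_2/v_n\rfloor$. By Chebyshev's inequality, the $l$th component gives mass at least $3/4$ to the box with centre $\theta_l$ and half-widths $2\sqrt d\,\sigma_i$. For small $c_2$, the first $H$ boxes together have $f_0$-mass at most $1/8$. If $\sum_{l\le H}V_l\ge1/2$, they have $f$-mass at least $3/8$, which is impossible on $B_n$ for large $n$. With $a_0$ the total mass of the base measure, Markov's inequality gives
$$\Pi_{\rm DM}(B_n)\le2E\sum_{l>H}V_l=2\{a_0/(a_0+1)\}^H.$$
This is $o(e^{-3n\epsilon_n^2})$ when $\kappa>\beta(\kappa_1+2\kappa_0)$. □

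### 5.3 Proof of Theorem 3

Let $\bar{\mathcal K}$ be the class with the same $b$ as $\mathcal K$ and no algebras. After adding $\log2$ to the lengths, we may assume that it is listed with the same length as $\mathcal K$. Write $S_\psi f=fe^\psi/\int fe^\psi$. We use four kinds of operations, in which $\delta$ and $\eta$ are dyadic and only finite nets are included.

1. For each $\mathcal K$ and $m$, the map $f\mapsto f^*$ of Lemma 1.
2. For each $\mathcal K,\Psi,\delta$, fix a minimal $\delta$-net $q_1,\dots,q_N$ of $\mathcal K$ in $\|\cdot\|_\Psi$. Choose $\psi_{ij}\in\Psi$ with $\int\psi_{ij}(q_i-q_j)\ge\|q_i-q_j\|_\Psi-\delta$. Include all the maps $S_{\eta\psi_{ij}}$.
3. For each $\mathcal K,\delta$, the constant maps onto the points of a minimal Hellinger $\delta$-net of $\mathcal K$.
4. For each $\mathcal K,m,\Psi,q,\eta$, the map $f\mapsto S_{\eta\psi_f}f^*$, where $\psi_f\in\Psi$ satisfies $\int\psi_f(q-f^*)\ge\|q-f^*\|_\Psi-\eta$.

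Let $\Pi$ be given by Proposition 1. We may assume $\xi\le1$, and hence $z\le n$, since otherwise the claims are trivial. Call $B$ *negligible* if $E_0\rho_n(B)\le n^{-12}e^{-z}$. By (4.2), it suffices to cover each failure set by $O(\log n)$ negligible sets.

We always take $m=n$. In (b) and (c), we may assume that the covering number is finite and, by increasing $\delta$, that $\delta$ is dyadic and at least $1/n$. All integer and dyadic parameters used below then have length $O(\log n)$. All constants are absolute.

**Part (a).** Let $B=\{h(f,f^*)>C_1\xi\}$ and $Of=f^*$. For $A$ as in Lemma 2, Lemma 1(2) shows that the density proportional to $f_0(f^*)^\alpha/A$ belongs to $\mathcal K$. Inserting it in (4.3) gives (5.1) with $\gamma=\alpha C_1^2\xi^2-1/n$. Since $\ell(O)\le\ell(\mathcal K)+O(\log n)$, the set $B$ is negligible for large $C_1$. From now on we may restrict attention to densities with
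$$h(f,f^*)\le C_1\xi.\tag{5.2}$$

**Part (b).** By Hoeffding's lemma, for every density $p$, real $\eta$ and $|\psi|\le1$,
$$\int pe^{\eta\psi}\le\exp\Big(\eta\int p\psi+\eta^2/2\Big).\tag{5.3}$$
Let $\psi=\psi_{ij}$, $O=S_{\eta\psi}$ and $B_{ij}=\{\int\psi(f_0-f)>\eta\}$. For $f\in B_{ij}$, (5.3) gives
$$f/Of\le\exp\{-\eta(\psi-P_0\psi)-\eta^2/2\}.$$
The right side does not depend on $f$. Thus (4.1) and another use of (5.3) yield
$$E_0\rho_n(B_{ij})\le4\exp\{\ell(O)-\alpha(1-\alpha)n\eta^2/2\}.$$
Here $\ell(O)\le\ell(\mathcal K)+\ell(\Psi)+2\log N+O(\log n)$. So the union of all $B_{ij}$ is negligible for some $\eta=O(\sqrt{n^{-1}\log N}+\xi)$. If the required $\eta$ exceeds one, (b) is trivial.

For $f$ outside this union, choose $q_i$ within $\delta$ of $f_0$ and $q_j$ within $\delta$ of $f^*$. Then
$$\|q_i-q_j\|_\Psi\le\delta+\int\psi_{ij}(q_i-q_j)\le3\delta+\eta+\|f-f^*\|_1.$$
Hence $\|f-f_0\|_\Psi\le5\delta+\eta+4C_1\xi$.

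**Part (c).** Let $O$ be the constant map onto a net point $g$ with $h(g,f_0)\le\delta$. Then $A=g^\alpha$. Since $f_0\le2g$, we have $\int f_0^2/g\le1+6\delta^2$. Hölder's inequality gives
$$\int f_0(f/g)^\alpha\le\Big(\int\sqrt{ff_0}\Big)^{2\alpha}\Big(\int f_0^2/g\Big)^\alpha\le\exp\{-\alpha h^2(f,f_0)+6\alpha\delta^2\}.$$
Also $\ell(O)\le\ell(\mathcal K)+\log N(\delta,\mathcal K,h)+O(\log n)$. By Lemma 2, the failure set of (c) is negligible for large $C$.

**Part (d).** Replace $\mathcal K$ by $\bar{\mathcal K}$, whose core also contains $f_0$. Both $f^*$ and (5.2) now refer to $\bar{\mathcal K}$. Let $c\le1/8$ be a small dyadic constant. For dyadic $\delta$, put
$$B_\delta=\{f:\ \delta<\|f^*-f_0\|_\Psi\le2\delta,\ \ h^2(f^*,f_0)\le c\delta\}.$$
Take $C$ large in terms of $c$ and $C_1$. If $f$ satisfies (5.2) and violates (d), then $\|f^*-f_0\|_\Psi\ge\|f-f_0\|_\Psi/2$ and $h^2(f^*,f_0)\le2h^2(f,f_0)+2C_1^2\xi$. Therefore $f\in B_\delta$ for some
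$$\delta\ge(C/4)\big\{\|q-f_0\|_\Psi+\sqrt{\ell(q)/n}+\xi\big\}.\tag{5.4}$$
There are $O(\log n)$ such values of $\delta$. Fix one, and let $O$ be the operation of the fourth kind with $\eta=c\delta$.

For $f\in B_\delta$ and $g=Of$, we have $|\log(g/f^*)|\le2\eta\le1/4$. Consequently
$$\tfrac13\le g/f_0\le3,\qquad\operatorname{osc}(g/b)\le2,\qquad\|g-f_0\|_\Psi\le2\delta+3\eta,\qquad\int\frac{(g-f_0)^2}{f_0}=O(c\delta),$$
where the implied constants here and below do not depend on $c$.

Let $A=\sum_l\lambda_lg_l^\alpha$ be a finite convex combination with $g_l\in O(B_\delta)$. Put $u=g/f_0-1$ and $u_l=g_l/f_0-1$, which take values in $[-2/3,2]$. Expanding $(1+u)^\alpha/\sum_l\lambda_l(1+u_l)^\alpha$ to first order gives
$$f_0\frac{g^\alpha}{A}=f_0+\alpha\Big(g-\sum_l\lambda_lg_l\Big)+\Delta,\qquad|\Delta|=O\Big(f_0\big(u^2+\sum_l\lambda_lu_l^2\big)\Big).$$
Thus $\|\Delta\|_1=O(c\delta)$, and the left side has integral $1+O(c\delta)$. Let $p$ be the density proportional to it. Since $4\alpha=1/2$,
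$$\|p-f_0\|_\Psi\le\delta/2+O(c\delta).$$
By (5.4), $\|q-f_0\|_\Psi\le c\delta$. For sufficiently small $c$ it follows that
$$\int\psi_f(p-f^*)\ge\|q-f^*\|_\Psi-\eta-\|q-p\|_\Psi\ge\delta/2-O(c\delta)\ge\delta/4.$$
Applying (5.3) under $f^*$ and under $p$, we obtain
$$\int p\,(f^*/g)^\alpha\le\exp(-\alpha\eta\delta/4+\alpha\eta^2)\le\exp(-\alpha c\delta^2/8).\tag{5.5}$$

It remains to pass from $f^*$ to $f$. We have
$$\operatorname{osc}\{f_0(f^*)^\alpha/(Ab)\}\le\tfrac54\,(3/2)^\alpha\,2^\alpha<\tfrac32.$$
So $f_0(f^*)^\alpha/A$ is proportional to a member of $\bar{\mathcal K}$, and (4.3) gives $\int f_0f^\alpha/A\le e^{1/n}\int f_0(f^*)^\alpha/A$. Together with (5.5), this proves (5.1) with $\gamma=\alpha c\delta^2/8-1/n$. Since $\ell(O)\le\ell(\mathcal K)+\ell(\Psi)+\ell(q)+O(\log n)$, Lemma 2 and (5.4) show that $B_\delta$ is negligible. □

### 5.4 Proof of Theorem 2

We apply Theorem 3 to the following lists, which depend only on $d$.

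- **Losses.** For each $j\ge1$, fix a $1/j$-net of the orthogonal group in operator norm with at most $(3j)^{d^2}$ points. A *frame* $V$ consists of the first $k$ rows of a net point, or is $I_d$. List the losses $\|\cdot\|_V$.
- **Envelopes.** For each $J\ge1$, tile $[-J,J)^d$ by cubes of side $1/J$. List all $b=te^v$, where $v$ vanishes outside these cubes and is constant on each, with values in $\{0,1/20,\dots,J\}$.
- **Classes.** For an envelope $b$, a frame $V$, a rational $s>0$ and an integer $m\ge1$, put $w(x)=m(1+|x|)^m$. Define $\mathcal K(b,V,s,m)$ by attaching to every $x$ the algebra with norm
$$\|v\|_{\mathcal A_x}=c_{k,r_s}\big\|y\mapsto v\big(x+V^Ty/w(x)\big)\big\|_{C^s(\mathbb B_k)}.$$
The constant $c_{k,r_s}\ge1$ is chosen, by the Leibniz rule, to make the norm submultiplicative. Empty classes are omitted.
- **Functions.** List $p(Vx)\phi_{d-k}(V_\perp x)$, where $p$ runs over a minimal $L_1$-net of $\mathcal H_k^s(m)$ of dyadic radius, with $V,s,m$ as above.

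Now fix $\beta,s,R,k$. Constants and thresholds for $n$ may depend on these and on $d$. Put $s_n=\lfloor s\lceil\log n\rceil\rfloor/\lceil\log n\rceil$, and define $\beta_n$ likewise. For large $n$ we have $r_{s_n}=r_s$, and $\delta_n=n^{-s/(2s+k)}$ satisfies
$$\delta_n^{-k/s_n}\le Cn\delta_n^2.\tag{5.6}$$
Let $a=\lceil2/(\beta\wedge1)\rceil$, and let $\mathcal Q_n$ be the set of orthogonal $Q$ with $\|Q-I\|\le n^{-a}$. Define
$$\omega(v)=\sup_{Q\in\mathcal Q_n}\|v-v(Q\,\cdot)\|_1,\qquad f^Q=(1-1/n)f_0(Q\,\cdot)+t/n.$$

**Lemma 4** Assume (A1) and (A2). Let $f_0$ be $(s,R)$-smooth along $U\in\mathbb U_k$, and let $V=UQ$ with $Q\in\mathcal Q_n$. For large $n$:

(1) $f_0\le(1+C/n)f^Q$ and $f^Q\le Ct$.

(2) $f^Q$ lies in the core of some $\mathcal K=\mathcal K(b,V,s_n,m)$ with $m\le C$ and $\ell(b)\le(\log n)^C$.

(3) $\log N(\delta,\mathcal K,\|\cdot\|_V)\le C\delta^{-k/s_n}$.

(4) If $U=Q=I_d$ and $s=\beta$, then also $\log N(\delta,\mathcal K,h)\le C\delta^{-d/\beta_n}$, and $\omega(q)\le C/n$ for all $q\in\mathcal K$.

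By (1), $\|f_0-f^Q\|_1\le C/n$, and the law of the sample under $f_0$ is at most $C$ times its law under $f^Q$. We may therefore apply Theorem 3 with $f^Q$ as the truth, at the price of a constant factor in the failure probability. We take $z=\log^2n$ and use $I_d$ and the frames from the net with $j=n^a$. In every application, $\xi\le\xi_n:=(\log n)^Cn^{-1/2}=o(\delta_n)$. There are polynomially many applications, so their total failure probability is at most $1/n$ for large $n$.

Let $\mathcal K_0$ be the class in Lemma 4(4). Parts (a) and (c) of Theorem 3, with truth $f^I$, give
$$\omega(f)\le C\xi_n,\qquad h(f,f^I)\le Cn^{-\beta/(2\beta+d)}.\tag{5.7}$$
Since $f^I\in\mathcal K_0$, we also have $\omega(f_0)\le C/n$. Every $U\in\mathbb U_k$ has a net frame $V=UQ$ with $Q\in\mathcal Q_n$. The identity $v_{UQ}=\{v(Q^T\cdot)\}_U$ shows that, for all such pairs,
$$\|f-f_0\|_U\le\|f-f_0\|_V+C\xi_n.\tag{5.8}$$

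For (i), consider each net frame $V$ that arises from some $U$ along which $f_0$ is $(s,R)$-smooth, and fix one corresponding pair $(U,Q)$. Apply Theorem 3(b) with truth $f^Q$, the class in Lemma 4(2), and $\delta=\delta_n$. By Lemma 4(3) and (5.6), $\|f-f_0\|_V\le C\delta_n$. Now (5.8) proves (i).

For (ii), consider each net frame $V$ that arises from some $U$ with $f_{0,U}\in\mathcal H_k^s(R)\subset\mathcal H_k^{s_n}(C)$. We have $\|f_{0,U}-f_{0,V}\|_1\le\omega(f_0)\le C/n$. By Lemma 3 and (5.6), there is a listed $q$ with $\|q-f^I\|_V\le C\delta_n$ and $\ell(q)\le Cn\delta_n^2$. Apply Theorem 3(d) with truth $f^I$ and class $\mathcal K_0$. By (5.7),
$$\|f-f_0\|_V\le C\big(\delta_n+n^{-2\beta/(2\beta+d)}\big),$$
and (5.8) proves (ii). □

## 6 Appendix

**Proof of Proposition 1** Let $T$ be the law with density $t$. For $x\in(\mathbb R^d)^n$, put $W_x(f)=\prod_i\{f(x_i)/t(x_i)\}^\alpha$. Under $T^n$, $W_x(f)^8$ has mean one and $W_x(f)$ has mean at most one.

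*Step 1.* We claim that for every discrete probability $\mu$ there is a discrete probability $\nu$ such that, for all $n\ge2$,
$$T^n\Big\{x:\ \int W_x\,d\mu>Cn^8\big(1+\sup_f\nu(f)W_x(f)\big)\Big\}\le e^{-n^2/2}.\tag{6.1}$$
Draw $g_1,g_2,\dots$ independently from $\mu$. Set $\nu=\sum_i\lambda_i\delta_{g_i}$, where $\lambda_i\propto1/\{i\log^2(i+1)\}$.

Fix $x$ such that $\int W_x^8\,d\mu\le e^{n^2}$ and $Z:=\int W_x\,d\mu\ge4$. The sets $\{W_x<1\}$ and $\{W_x>e^{n^2}\}$ each contribute at most one to $Z$. Split the remaining range into $n^2$ intervals $[e^j,e^{j+1}]$. This yields $y\in[1,e^{n^2}]$ with
$$p:=\mu(W_x\ge y)\ge Z/(6n^2y).$$
In particular, $\log(1/p)\le Cn^2$. With probability at least $1-e^{-n^2}$, some $i\le\lceil n^2/p\rceil$ has $W_x(g_i)\ge y$. For this $i$ we have $\lambda_i\ge cp/n^6$, and so $\lambda_iW_x(g_i)\ge cZ/n^8$.

By Markov's inequality and Fubini's theorem, the set $E_n$ in (6.1) has expected $T^n$-measure at most $2e^{-n^2}$. Hence $\sum_{n\ge2}e^{n^2/2}T^n(E_n)$ has expectation less than one. Some realization of $\nu$ therefore satisfies the claim.

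*Step 2.* By adding the identity operation, we may assume $\sum_Oe^{-\ell(O)}=1$. Let $\mu_1$ be the point mass at $t$. Given $\mu_j$, take $\nu_j$ from Step 1 and define
$$\mu_{j+1}=\tfrac12\nu_j+\tfrac12\sum_Oe^{-\ell(O)}\mu_j\circ O^{-1},\qquad\pi=\sum_{j\ge1}2^{-j}\mu_j.$$
Then $\pi\ge\frac14e^{-\ell(O)}\pi\circ O^{-1}$, which is (4.1). Moreover, $\pi\ge2^{-j-2}\nu_j$, and $M_x:=\sup_f\pi(f)W_x(f)\ge\pi(t)\ge1/2$.

*Step 3.* Apply (6.1) to $\mu_j$ for $j\le n^2$, and Markov's inequality to $\sum_{j>n^2}2^{-j}\int W_x\,d\mu_j$. Outside a set of $T^n$-measure at most $n^2e^{-n^2/2}+2^{-n^2}$,
$$\int W_x\,d\pi\le Cn^8\sum_{j\le n^2}(2^{-j}+4M_x)+1\le C'n^{10}M_x.$$
If $f_0\le Rt$, the probability of the exceptional set is at most $R^n$ times its $T^n$-measure. This is below $e^{-2n}$ for $n\ge n_0(R)$. Outside that set, $\rho_{\max}:=\max_f\rho_n(f)\ge1/(C'n^{10})$. The posterior under $\Pi$ is proportional to $\rho_n(f)^8$. Its mass on $B$ is therefore at most
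$$\sum_{f\in B}\{\rho_n(f)/\rho_{\max}\}^8\le\rho_n(B)/\rho_{\max}.$$
This proves (4.2). □

**Proof of Lemma 1** The inequalities $\sup(q/b)\le(1+\varepsilon)\inf(q/b)$ and $\|q-q(x)\|_{\mathcal A}\le\varepsilon q(x)$ are preserved by positive linear combinations. This gives convexity. For two densities $p,q$ we have $\inf(p/q)\le1\le\sup(p/q)$. Hence their ratio is at most $9/4$ if both lie in $\mathcal K$, and at most $15/8$ if one lies in the core.

(1) Put $\varepsilon=1/(6m)$. Choose $f^*\in\mathcal K$ that maximizes $\int\sqrt{ff^*}$ to within $\varepsilon^2$. For $p\in\mathcal K$, let $u=p/f^*-1$, so that $|u|\le2$. Compare $f^*$ with $(1-\varepsilon)f^*+\varepsilon p$, using $\sqrt{1+y}\ge1+y/2-y^2/2$. This gives
$$\varepsilon^2\ge\frac\varepsilon2\int\sqrt{ff^*}\,u-2\varepsilon^2.$$
Equivalently, $\int p\sqrt{f/f^*}\le1-h^2(f,f^*)/2+1/m$. Jensen's inequality with exponent $2\alpha$ yields (4.3).

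(2) First, $\operatorname{osc}\{f_0q^\alpha/(Ab)\}\le\frac54(3/2)^{2\alpha}<3/2$. Next, fix a pair $(x,\mathcal A)$. If $\|v\|_{\mathcal A}\le1/2$, the binomial series gives
$$\|(1+v)^\alpha-1\|_{\mathcal A}\le\sum_{j\ge1}\Big|\binom\alpha j\Big|2^{-j}=1-2^{-\alpha}<1/12.$$
This applies to $(q/q(x))^\alpha$. The same bound holds for $A/A(x)-1$, because $A/A(x)$ is a convex combination of functions $(g/g(x))^\alpha$ with $g\in\mathcal K$. By the geometric series, $\|A(x)/A-1\|_{\mathcal A}\le1/11$.

Submultiplicativity gives $1+\|(1+u)(1+v)-1\|\le(1+\|u\|)(1+\|v\|)$. For $p=f_0q^\alpha/A$ we conclude that
$$1+\|p/p(x)-1\|_{\mathcal A}\le\frac54\cdot\frac{13}{12}\cdot\frac{12}{11}<\frac32.$$
Thus $[p]\le1/2$. Finally, $p$ is integrable since $q^\alpha/A$ is bounded, and normalization does not change $[p]$. □

**Proof of Lemma 3** The unit ball of $C^s([0,1]^k)$ has supremum norm entropy at most $C\varepsilon^{-k/s}$. This is Theorem 2.7.1 of [21], whose proof gives a constant depending only on $k$ and $r_s$. On the cube at $z\in\mathbb Z^k$, use accuracy $c\delta(1+|z|)^{-k-1}$. For small $c=c(k)$, the total error is at most $\delta/2$ in both $L_1$ and $L_2$. The total entropy is at most $C\{R/(c\delta)\}^{k/s}\sum_z(1+|z|)^{-k-k/s}$, and the sum is bounded because $s\le r_s+1$. □

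**Proof of Lemma 4** Let $L_n=(\log n)^{2R}$. By (A2), $f_0\le Ct$, and $nf_0/t\le1/20$ on $\{|x|>L_n\}$ for large $n$.

(1) For $|x|\le L_n$, (A1) gives
$$|\log f_0(Qx)-\log f_0(x)|\le C(1+L_n)^R(L_nn^{-a})^{\beta\wedge1}\le1/n.$$
For $|x|>L_n$, we have $f_0\le t/n\le f^Q$. The bound $f^Q\le Ct$ holds because $t$ is radial.

(2) Put $u=\log(nf^Q/t)=\log\{1+(n-1)f_0(Q\,\cdot)/t\}$. Then $0\le u\le C\log n$, and $u\le1/20$ on $\{|x|>L_n\}$. The map $y\mapsto\log(1+e^y)$ is 1-Lipschitz. So by (A1), if $J=\lceil(\log n)^C\rceil$ with $C$ large, $u$ varies by at most $1/20$ on every cube of side $1/J$ that meets $\{|x|\le L_n\}$.

Round $u$ to a constant on each of these cubes, and set $v=0$ elsewhere. This gives an envelope $b=te^v$ with $|u-v|\le1/10$. Hence $\operatorname{osc}(f^Q/b)\le e^{1/5}<5/4$, and $\ell(b)\le CJ^{2d}\log J$.

Both $g=f_0(Q\,\cdot)$ and $g=t$ satisfy (2.1) along $V$ with exponent $s_n$, up to a constant factor. The function in (2.1) vanishes at $y=0$. Rescaling therefore gives
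$$\|\log g-\log g(x)\|_{\mathcal A_x}\le C(1+|x|)^Rw(x)^{-(s_n\wedge1)}\le1/5$$
for a large constant $m$. By the exponential series, $\|g/g(x)-1\|_{\mathcal A_x}\le e^{1/5}-1<1/4$. This bound passes to the mixture $f^Q$.

(3) Every $q\in\mathcal K$ satisfies $q\le2f^Q\le Ct$. Consider $F_x(y)=q(x+V^Ty)$ on $[0,1]^k$, and write $x'=x+V^Ty$. The algebra condition at $x'$ gives $|D^jF_x(y)|\le Cw(x')^{|j|}t(x')$ for $|j|\le r_s$. It also bounds the Hölder quotients of the top derivatives by $Cw(x')^{s_n}t(x')$ at separations up to $1/w(x')$. At larger separations these quotients are at most $2w(x')\sup|D^jF_x|$.

Since $t$ decays faster than every power,
$$\|F_x\|_{C^{s_n}([0,1]^k)}\le C(1+|x|)^{-(s+k+d+3)}.$$
Integrating over $x\in V^Tz+\ker V$ shows that $q_V\in\mathcal H_k^{s_n}(C)$. Now apply Lemma 3.

(4) By the binomial series, $\sqrt q$ also satisfies the algebra conditions, and $\sqrt q\le C\sqrt t$. The argument for (3) gives $\sqrt q\in\mathcal H_d^{\beta_n}(C)$. Lemma 3 in $L_2$ then bounds the Hellinger entropy.

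Finally, put $\zeta(x)=\{w(x)|x|n^{-a}\}^{\beta_n\wedge1}$, and let $Q\in\mathcal Q_n$. Where $\zeta(x)\le1$, the algebra condition gives $|q(Qx)-q(x)|\le Ct(x)\zeta(x)$. Where $\zeta(x)>1$, the same bound follows from $q\le Ct$. Integrating gives $\omega(q)\le Cn^{-a(\beta_n\wedge1)}\le C/n$. □
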